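# Output filters that cancel the transfer conductances of a multi-converter power system, and conditions for almost global synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the steady state map of the multi-converter model of Jouini and Sun can be a gradient, although all its lines, filters and loads are dissipative. It can. If the lines share one R/X ratio, an explicit output filter, computed from this ratio and the local shunt admittance, cancels all transfer conductances on every connected graph. For identical components on a non-complete graph, no other filter does so.

With such filters, and with DC damping above an explicit bound that does not involve the size or topology of the network, the full-order dynamics have a global energy function. On a tree, the feasible inputs then form a convex set, and each input in its relative interior has exactly one exponentially stable circle of steady states. For the input that makes equal angles stationary, we prove almost global synchronization on all trees and on all graphs that satisfy a spectral gap condition. The constant in this condition is optimal.

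## I. INTRODUCTION

A grid formed by converters has to regain synchronism after large disturbances. Energy functions are the classical means of certifying this. Their construction is obstructed by *transfer conductances*, the real parts of the off-diagonal admittances seen between the sources. Both line resistances and loads produce them.

*Literature review*: Matching control [2] gives a converter the dynamics of a synchronous machine. Jouini and Sun [1] study a network of such converters with all DC, filter and line dynamics. They derive the map from steady state angles to DC inputs and prove local stability under an eigenvalue condition. They leave the global analysis open. Almost global results for such machine models were obtained for one machine on an infinite bus [3], [4]. The recent study [5] treats two machines by linearization.

Obstructions to energy functions for lossy systems are given in [6], [7], and [7] also treats small conductances. For a uniform R/X ratio, one can replace the active power by a rotated combination of active and reactive power [8], [9]. This idea underlies the almost global stability of dispatchable virtual oscillator control [10], [11]. It does not apply to the model of [1], whose frequency is driven by the physical active power. In [12], a gradient structure is imposed on a multi-machine model by feedback. The closest work to our question is [13], which quantifies how output impedances make a lossy network more inductive. We are not aware of an earlier exact cancellation.

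For Kuramoto networks, global synchronization follows once second-order critical points of the potential are shown to be synchronized [14]. A general criterion, optimal over all couplings, requires a Laplacian condition number below two [15], [16].

*Contributions*: We ask two questions. i) For which lossy components is the steady state map of [1] a gradient? ii) What does this imply for the full-order dynamics?

For the first question, we find that the conductances due to loads and those due to series resistances can cancel exactly. With a common R/X ratio, it suffices to give each filter half the loss angle of the lines and a magnitude fixed by its local shunt. We prove necessity for identical components on non-complete graphs. We also characterize cancellation for arbitrary components on graphs without leaves or cycles shorter than five (Theorem III.3).

For the second question, we assume such filters and sufficient DC damping. A Hessian then decides the eigenvalue condition of [1] at every steady state (Theorem IV.2). On trees, this determines the exponentially stable steady states of every input (Theorem III.4). For the input with equal steady state angles, synchronization is almost global on trees and under a sharp spectral condition (Theorem V.3). For identical components, this condition improves the criterion of [15], [16] by a factor that approaches two on long rings.

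*Paper organization*: Section II gives the model and Section III studies its steady state map. Section IV proves almost global stability under an assumption on critical points. Section V verifies that assumption and discusses the results. Section VI gives an example.

*Notation*: The graph $\mathbb G$ is simple and connected, with $n\ge2$ buses, incidence matrix $\mathcal B$ and Laplacian $\mathcal L=\mathcal B\mathcal B^\top$. We write $k\sim l$ for adjacent buses, $j=\sqrt{-1}$, $\mathbf 1$ for the vector of ones and $\dagger$ for the conjugate transpose. Products, functions and inequalities of vectors are entrywise, and so is $\operatorname{Re}$. Real eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_n$.

## II. POWER SYSTEM MODEL IN CLOSED LOOP WITH MATCHING CONTROL

We use the model of [1] and allow different components at different buses. A $dq$ vector $(x_d,x_q)$ is identified with $x_q-jx_d$. Let $\gamma\in\mathbb T^n$ be the angles, $q=e^{j\gamma}$, and $w=v_{dc}-v_{dc}^*\mathbf 1$. Let $x=(i,v,i_\ell)$ collect the filter currents, bus voltages and line currents. For a constant input $u\in\mathbb R^n$,

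$$
\begin{aligned}
\dot\gamma&=\eta w,\\
C_{dc}\dot w&=-K_pw-\tfrac\mu2\operatorname{Re}(\bar q\,i)+u,\\
M\dot x&=-Zx+\tfrac\mu2E\,(v_{dc}\,q),
\end{aligned}\tag{1}
$$

where

$$
Z=\begin{bmatrix}Z_R&I&0\\-I&Z_C&\mathcal B\\0&-\mathcal B^\top&Z_\ell\end{bmatrix},\qquad E=\begin{bmatrix}I\\0\\0\end{bmatrix}.
$$

The diagonal matrices $Z_R,Z_C,Z_\ell$ have entries $z_k=R_k+j\omega^*L_k$, $G_k+j\omega^*C_k$ and $z_{kl}=R_{kl}+j\omega^*L_{kl}$. The matrices $C_{dc}$ and $K_p$ are diagonal, and $\mu,\eta,\omega^*,v_{dc}^*$ are scalars. All real parameters are positive. We set

$$M=\operatorname{diag}(L_k,C_k,L_{kl}),\qquad D=\tfrac12(Z+Z^\dagger)=\operatorname{diag}(R_k,G_k,R_{kl}).$$

The *loss angles* $\alpha_k=\frac\pi2-\arg z_k$ and $\varphi_{kl}=\frac\pi2-\arg z_{kl}$ lie in $(0,\frac\pi2)$. We write $g_k=\operatorname{Re}(1/z_k)$. The components are *identical* if $Z_R=z_RI$, $Z_C=z_CI$ and $Z_\ell=z_\ell I$, as in [1].

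The stored energy $\frac12v_{dc}^\top C_{dc}v_{dc}+\frac12x^\dagger Mx$ has derivative $v_{dc}^\top(u-K_pw)-x^\dagger Dx$. Hence all solutions eventually stay in one compact set, which can be chosen locally uniformly in the parameters and the input.

The model is invariant under $(\gamma,w,x)\mapsto(\gamma+\theta\mathbf 1,w,e^{j\theta}x)$. Each steady state $\mathbf z^*$ therefore lies on a circle $\mathcal S(\mathbf z^*)$ of steady states. The variables $(\gamma_k-\gamma_1,w,e^{-j\gamma_1}x)$ obey a *reduced system*, whose equilibria are frequency synchronous motions.

We call $\mathcal S(\mathbf z^*)$ *exponentially stable* if it is a hyperbolic sink of the reduced system. Equivalently, the Jacobian of (1) has a simple zero eigenvalue and all others have negative real part. This is the eigenvalue condition of [1].

## III. CHARACTERIZATION OF GRADIENT STEADY STATE MAPS

### A. Steady state map

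Define

$$Y_b=Z_C+\mathcal BZ_\ell^{-1}\mathcal B^\top,\qquad N=Z_R(Z_R^{-1}+Y_b)Z_R .$$

The symmetric matrix $Z_R^{-1}+Y_b$ has positive definite real part, so $N$ is invertible. Eliminating $i_\ell$ and $v$ gives the admittance matrix of [1] in the form

$$Y=E^\top Z^{-1}E=Z_R^{-1}-N^{-1}.\tag{2}$$

The steady states are given by $w=0$, $x=\frac12\mu v_{dc}^*Z^{-1}Eq$ and $u=\mathcal P(\gamma)$, where

$$\mathcal P(\gamma)=\xi\operatorname{Re}(\bar q\,Yq),\qquad \xi=\mu^2v_{dc}^*/4 .$$

The set of feasible inputs is $\mathcal U=\mathcal P(\mathbb T^n)$. We call $\mathcal P$ a *gradient* if its Jacobian is symmetric everywhere.

**Lemma III.1.** *The map $\mathcal P$ is a gradient if and only if $\operatorname{Re}Y$ is diagonal.*

*Proof.* Since $Y$ is symmetric, $\partial_l\mathcal P_k-\partial_k\mathcal P_l=2\xi\operatorname{Re}(Y_{kl})\sin(\gamma_k-\gamma_l)$. ∎

This imposes $n(n-1)/2$ equations on only $2n$ filter parameters. They can still have solutions, because $N$ is as sparse as the graph.

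### B. Compensating filters

**Assumption 1 (Compensation).** The filters satisfy $\operatorname{Re}N=0$.

Substitute $z_k=j|z_k|e^{-j\alpha_k}$ and $z_{kl}=j|z_{kl}|e^{-j\varphi_{kl}}$ into $N_{kl}=-z_kz_l/z_{kl}$ and $N_{kk}=z_k+z_k^2(Y_b)_{kk}$. Assumption 1 becomes

$$\alpha_k+\alpha_l=\varphi_{kl}\quad\text{for all }k\sim l,\tag{3a}$$

$$\frac{\sin\alpha_k}{|z_k|}=G_k\cos2\alpha_k+\omega^*C_k\sin2\alpha_k+\sum_{l\sim k}\frac{\sin(\alpha_l-\alpha_k)}{|z_{kl}|}\quad\text{for all }k.\tag{3b}$$

**Lemma III.2 (Potential).** *Under Assumption 1, write $N=jH$. Then $H$ is positive definite and $W=H^{-1}$ has positive entries. Moreover,*

$$\mathcal P(\gamma)=u^\circ+\nabla U(\gamma),\qquad u^\circ_k=\xi g_k,\qquad U(\gamma)=-\tfrac\xi2\,q^\dagger Wq.\tag{4}$$

*Proof.* Write $Z_R^{-1}=g-jb$ with positive diagonal matrices $g,b$. The real part of $Z_R^{-1}NZ_R^{-1}$ is $gHb+bHg\succ0$. Hence $b^{-1}gH+Hgb^{-1}\succ0$. Evaluating this form on eigenvectors of $H$ gives $H\succ0$.

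The off-diagonal entries of $H$ are $-|z_kz_l/z_{kl}|$ on the lines and zero elsewhere. Thus $H$ is an irreducible nonsingular M-matrix, and its inverse is entrywise positive. By (2), $Y=Z_R^{-1}+jW$, so

$$\mathcal P_k=\xi g_k+\xi\sum_lW_{kl}\sin(\gamma_k-\gamma_l).\qquad∎$$

In particular, $\mathcal U$ lies in the hyperplane $\mathbf 1^\top u=\mathbf 1^\top u^\circ$. Any change in the series losses caused by the angles is offset exactly by the change in load consumption.

**Theorem III.3 (Cancellation of transfer conductances).**

*(a) If all lines have the same loss angle $\varphi$, then the filters*

$$z_k=\frac{\sin(\varphi/2)}{G_k\cos\varphi+\omega^*C_k\sin\varphi}\Big(\sin\frac\varphi2+j\cos\frac\varphi2\Big)\tag{5}$$

*have $R_k,L_k>0$ and satisfy Assumption 1, for every graph and all magnitudes $|z_{kl}|$.*

*(b) If the components are identical and $\mathbb G$ is not complete, then $\mathcal P$ is a gradient if and only if (5) holds.*

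*(c) Suppose that each bus is the only common neighbor of some pair of non-adjacent buses. This holds if $\mathbb G$ has no leaves and no cycles shorter than five. Then, for arbitrary components, $\mathcal P$ is a gradient if and only if (3) holds.*

*Proof.* For (a), put $\alpha_k=\varphi/2$ in (3). Sufficiency in (b) and (c) then follows from Lemma III.2. For necessity, let $\mathcal P$ be a gradient. By Lemma III.1 and (2), $\Lambda=\operatorname{Re}(N^{-1})$ is diagonal.

In case (b), let $\chi=1+z_Rz_C$. Then $N=\hat n(\mathcal L)$, where $\hat n(\lambda)=\chi z_R+\lambda z_R^2/z_\ell$. The diagonal matrix $\Lambda$ has the eigenvector $\mathbf 1$, so it is a multiple of $I$. Therefore

$$\frac1{\hat n(0)}-\frac1{\hat n(\lambda)}=\frac{\lambda}{\chi^2z_\ell+\lambda\chi z_R}$$

is purely imaginary at each nonzero eigenvalue $\lambda$ of $\mathcal L$.

Some two buses are at distance two, so $I,\mathcal L,\mathcal L^2$ are linearly independent. Hence $\mathcal L$ has two distinct nonzero eigenvalues. It follows that $\chi^2z_\ell$ and $\chi z_R$ are both purely imaginary. So is $z_R^2/z_\ell=(\chi z_R)^2/(\chi^2z_\ell)$. Thus $\operatorname{Re}N=0$, and (3) gives (5).

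In case (c), the identity $N^{-1}+\bar N^{-1}=2\Lambda$ gives $\operatorname{Re}N=N\Lambda\bar N$. Let $k$ be the only common neighbor of the non-adjacent buses $l,l'$. The $(l,l')$ entry reads $0=N_{lk}\Lambda_{kk}\bar N_{kl'}$, so $\Lambda_{kk}=0$. Hence $\Lambda=0$ and $\operatorname{Re}N=0$. ∎

The filters (5) satisfy

$$1/z_k+G_k+j\omega^*C_k=-je^{j\varphi}\big(G_k\cot\tfrac\varphi2+\omega^*C_k\big).$$

For identical components, this gives

$$H=\frac{|z_R|^2}{|z_\ell|}(\mathcal L+\kappa I),\qquad \kappa=|z_\ell|\Big(G\cot\frac\varphi2+\omega^*C\Big).\tag{6}$$

The converters are thus coupled through a resolvent of the Laplacian. This is a graph version of the exponential kernel of [17], without phase lag.

### C. Steady state set of radial networks

We call a steady state *regular* if $\nabla^2U$ is positive definite on $\mathbf 1^\perp$ at its angles. Theorem IV.2 shows that, with sufficient damping, regular means exponentially stable. The next proof adapts the conic formulation [18] and the high-voltage solution [19] of radial power flow.

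**Theorem III.4 (Radial networks).** *Let Assumption 1 hold and let $\mathbb G$ be a tree. Then $\mathcal U$ is convex. An input has a regular steady state if and only if it lies in the relative interior of $\mathcal U$. This steady state is unique up to rotation.*

*Proof.* For $u$ in the hyperplane, put $\delta=(u-u^\circ)/\xi$. On a tree there are unique flows $f_{kl}=-f_{lk}$ with $\sum_{l\sim k}f_{kl}=\delta_k$, and they are affine in $u$. Define

$$\Phi_k(\rho,u)=\frac1{H_{kk}}\Big(\sqrt{\rho_k-\delta_k^2}+\sum_{l\sim k}\sqrt{H_{kl}^2\rho_k\rho_l-f_{kl}^2}\Big)$$

wherever the radicands are nonnegative. The square root of the determinant is concave on positive semidefinite $2\times2$ matrices. Hence the domain is convex and each term is jointly concave in $(\rho,u)$. Each term is also nondecreasing in $\rho$.

Let $\mathcal C$ be the convex set of inputs that admit a *subsolution* $\rho\le\Phi(\rho,u)$.

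*Step 1: $\mathcal U\subset\mathcal C$.* At a steady state let $y=Wq$ and $\rho=|y|^2$. Then $\delta_k=\operatorname{Im}(q_k\bar y_k)$. Multiply the $k$-th equation of $Hy=q$ by $\bar y_k$. The imaginary parts give $f_{kl}=|H_{kl}|\operatorname{Im}(y_k\bar y_l)$. The real parts give

$$H_{kk}\rho_k=\operatorname{Re}(q_k\bar y_k)+\sum_{l\sim k}|H_{kl}|\operatorname{Re}(y_k\bar y_l)\le H_{kk}\Phi_k .$$

*Step 2: Regular steady states.* The function $U/\xi-\delta^\top\gamma$ is the minimum over $y$ of

$$F=\tfrac12y^\dagger Hy-\operatorname{Re}(q^\dagger y)-\delta^\top\gamma .$$

So regular steady states correspond to critical points of $F$ whose Hessian is positive definite modulo rotation. At such a point $y_k\ne0$, because $0\le\partial_k^2U/\xi=\operatorname{Re}(\bar q_ky_k)-W_{kk}$.

Modulo rotation we may therefore use the coordinates $\rho_k$, $\vartheta_k=\gamma_k-\arg y_k$ and $\vartheta_{kl}=\arg y_k-\arg y_l$. In these,

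$$F=\sum_k\big(\tfrac12H_{kk}\rho_k-\sqrt{\rho_k}\cos\vartheta_k-\delta_k\vartheta_k\big)-\sum_{\text{lines}}\big(|H_{kl}|\sqrt{\rho_k\rho_l}\cos\vartheta_{kl}+f_{kl}\vartheta_{kl}\big).$$

The angle block of the Hessian is diagonal. It is positive exactly when all the cosines are positive. In that case, eliminating the angles leaves a function of $\rho$ with partial derivatives $H_{kk}(\rho_k-\Phi_k)/(2\rho_k)$. At a fixed point of $\Phi$, its Hessian is

$$\operatorname{diag}\big(H_{kk}/(2\rho_k)\big)(I-J),\qquad J=\partial\Phi/\partial\rho\ge0 .$$

By the Perron–Frobenius theorem, this symmetric matrix is positive definite exactly when $J$ has spectral radius below one. Circles of regular steady states thus correspond one-to-one to fixed points with positive radicands and spectral radius below one.

*Step 3: Uniqueness.* Let $\rho^*$ be such a fixed point and let $\rho$ be any fixed point. Concavity gives $\rho-\rho^*\le J(\rho-\rho^*)$, with $J$ evaluated at $\rho^*$. Since $(I-J)^{-1}\ge0$ entrywise, $\rho\le\rho^*$. So $\rho^*$ is the greatest fixed point, and is unique.

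*Step 4: Existence.* For $u^\circ$, the vector $\frac14(W\mathbf 1)^2$ is a strict subsolution with positive radicands. In particular, $\mathcal C$ has full dimension in the hyperplane.

Any $u$ in the relative interior of $\mathcal C$ is a proper convex combination of $u^\circ$ and a point of $\mathcal C$. By concavity, it has a strict subsolution $\rho'$ with positive radicands. Subsolutions are bounded, since they satisfy $\sqrt\rho^{\,\top}H\sqrt\rho\le\mathbf 1^\top\sqrt\rho$. The iterates of $\rho'$ under $\Phi$ therefore increase to a fixed point $\rho^*>\rho'$. Concavity gives $J(\rho^*-\rho')<\rho^*-\rho'$ at $\rho^*$, so the spectral radius is below one.

Thus $\mathcal U$ contains the relative interior of $\mathcal C$. As $\mathcal U$ is compact, $\mathcal U=\mathcal C$. Finally, at a regular steady state $\mathcal P$ is a submersion onto the hyperplane, so its input is relatively interior. ∎

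## IV. GLOBAL SYNCHRONIZATION OF THE MULTI-CONVERTER POWER SYSTEM

### A. Preliminaries

We use two standard results.

*Łojasiewicz inequality* [20]. If $F$ is real analytic near $\mathbf z^*$ and $F(\mathbf z^*)=0$, then $|F|^\theta\le c\|\nabla F\|$ near $\mathbf z^*$, for some $\theta\in(0,1)$ and $c>0$.

*Center-stable manifold theorem* [21, Thm. III.7]. Let a smooth diffeomorphism have a fixed point with an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a small neighborhood of it lie in a $C^1$ disc of positive codimension.

A compact invariant set is *almost globally asymptotically stable* if it is locally asymptotically stable and attracts all initial states outside a set of Lebesgue measure zero.

### B. Energy function

Let $\tau$ be the largest of the time constants $L_k/R_k$, $C_k/G_k$ and $L_{kl}/R_{kl}$.

**Assumption 2 (DC damping).** For every $k$,

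$$K_{p,k}>\big(\mu\eta v_{dc}^*\tau/4\big)^2g_k .$$

As in [11], [12], we measure the AC state from its steady value at the current angles. Put $T=Z^{-1}E$ and $\tilde x=x-\frac12\mu v_{dc}^*Tq$. Lift the angles to $\mathbb R^n$, let $U_u=U-(u-u^\circ)^\top\gamma$, and define

$$V=\tfrac12w^\top C_{dc}w+\tfrac12\tilde x^\dagger M\tilde x+U_u/\eta .$$

**Lemma IV.1.** *Under Assumptions 1 and 2, there is $c>0$ such that $\dot V\le-c(\|w\|^2+\|\tilde x\|^2)$ everywhere.*

*Proof.* By (4), the dynamics read

$$
\begin{aligned}
C_{dc}\dot w&=-K_pw-\nabla U_u-\tfrac\mu2\operatorname{Re}(\bar q\,E^\top\tilde x),\\
M\dot{\tilde x}&=-Z\tilde x+\tfrac\mu2E(wq)-\tfrac j2\mu\eta v_{dc}^*MT(wq).
\end{aligned}\tag{7}
$$

In $\dot V$ the terms containing $\nabla U_u$ cancel, and so do the two terms containing $E$. This leaves

$$\dot V=-w^\top K_pw-\tilde x^\dagger D\tilde x-\tfrac12\mu\eta v_{dc}^*\operatorname{Re}\big(j\tilde x^\dagger MT(wq)\big).$$

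From $ZT=E$ we get $T^\dagger DT=\frac12(Y+Y^\dagger)=\operatorname{diag}(g_k)$. Hence

$$|\tilde x^\dagger MT(wq)|\le\tau\,(\tilde x^\dagger D\tilde x)^{1/2}\Big(\sum_kg_kw_k^2\Big)^{1/2}.$$

Assumption 2 makes the resulting quadratic bound negative definite. ∎

**Theorem IV.2 (Eigenvalues and convergence).** *Let Assumptions 1 and 2 hold, and let $u$ be any input.*

*(a) At a steady state, the Jacobian of (1) has as many eigenvalues with positive real part as $\nabla^2U$ has negative eigenvalues. Its only eigenvalue on the imaginary axis is zero, with algebraic multiplicity $\dim\ker\nabla^2U$. In particular, $\mathcal S(\mathbf z^*)$ is exponentially stable if and only if $\mathbf z^*$ is regular.*

*(b) Every solution either converges to a steady state or satisfies $(u-u^\circ)^\top\gamma(t)\to+\infty$.*

*Proof.* (a) Let $V_2$ be the quadratic part of $V$ at the steady state. Along the linearization of (7), it obeys the inequality of Lemma IV.1. The subspace $\ker\nabla^2U\times\{0\}\times\{0\}$ is annihilated by the Jacobian and is the null space of $V_2$. We pass to the quotient by this subspace.

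If $w$ and $\tilde x$ vanish on a time interval, the linearized equations put the angle deviation in $\ker\nabla^2U$. Hence $V_2$ strictly decreases along every nonzero solution of the quotient system. This excludes eigenvalues on the imaginary axis. It also makes $V_2$ positive definite on the stable subspace and negative definite on the unstable subspace. The count follows from the inertia of $V_2$.

(b) If $V\to-\infty$, the second alternative holds, since all other terms of $V$ are bounded. Suppose that $V$ is bounded below. We follow the method of [22]. Put

$$\varrho=\|w\|+\|\tilde x\|+\|\nabla U_u\|,\qquad V_\epsilon=V+\epsilon\,w^\top C_{dc}\nabla U_u .$$

The Hessian of $U$ is bounded. By (7), the derivative of $w^\top C_{dc}\nabla U_u$ is thus at most $-\frac12\|\nabla U_u\|^2$ plus a constant multiple of $\|w\|^2+\|\tilde x\|^2$. For small $\epsilon>0$ and $\mathbf z=(\gamma,w,\tilde x)$, there are therefore positive constants with

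$$\dot V_\epsilon\le-c_1\varrho^2,\qquad \|\nabla V_\epsilon\|+\|\dot{\mathbf z}\|\le c_2\varrho .$$

So $V_\epsilon$ has a finite limit and $\int_0^\infty\varrho^2dt<\infty$. Along some sequence $t_i\to\infty$, the state converges modulo $2\pi$ to a steady state $\mathbf z^*$.

On a small ball around $\mathbf z^*$, let $F$ be the analytic function that equals $V_\epsilon$ up to a constant and vanishes at $\mathbf z^*$. A nonstationary solution in this ball has $F$ strictly decreasing. The Łojasiewicz inequality gives

$$\|\dot{\mathbf z}\|\le-c_3|F|^{-\theta}\dot F\quad\text{whenever }F\neq0 .$$

From time $t_i$ until a first exit from the ball, $F$ stays in an interval that shrinks to $\{0\}$ as $i\to\infty$. Since $\theta<1$, the length of this part of the path tends to zero. For large $i$ the solution therefore never exits, and it converges to $\mathbf z^*$. ∎

### C. Almost global asymptotic stability

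For $u=u^\circ$, let $\mathcal S^\circ$ be the circle of steady states with equal angles. For identical components, $u^\circ$ is the only feasible input with equal entries.

**Assumption 3.** Every critical point of $U$ with $\nabla^2U\succeq0$ has equal angles.

*Remark 1.* Section V gives explicit conditions for Assumption 3.

**Theorem IV.3 (Almost global stability).** *Let Assumptions 1–3 hold and let $u=u^\circ$. Then every solution of (1) converges to a steady state, and $\mathcal S^\circ$ is almost globally asymptotically stable.*

*Proof.* Convergence follows from Theorem IV.2(b). At equal angles, $\nabla^2U$ is the Laplacian of a complete graph with weights $\xi W_{kl}>0$. So $\mathcal S^\circ$ is exponentially stable.

By Assumption 3 and Theorem IV.2(a), every other steady state has an eigenvalue with positive real part. The vector field has linear growth, so its time-one map is a diffeomorphism. Cover these other steady states by countably many neighborhoods from the center-stable manifold theorem. A solution that converges to one of them eventually stays in one such neighborhood. Its initial state thus lies in a countable union of preimages of discs of positive codimension, which is a null set. ∎

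Under a nondegeneracy condition, the tuning need not be exact. The proof is the usual persistence argument for gradient-like flows.

**Corollary IV.4 (Persistence).** *In Theorem IV.3, suppose also that $\ker\nabla^2U=\operatorname{span}\{\mathbf 1\}$ at every critical point. Then, for all sufficiently close parameters and inputs, compensated or not, the reduced system has an almost globally asymptotically stable equilibrium.*

*Proof.* We work in the common compact set of Section II and keep the unperturbed $V$. The unperturbed reduced system has finitely many equilibria. All are hyperbolic and exactly one is stable.

Choose disjoint balls $B_i$ around them such that, for all small perturbations, any forward orbit that stays in $B_i$ converges to the continued equilibrium. By Lemma IV.1, $\dot V<0$ unless $w=0$ and $\tilde x=0$. Replace $V$ by the rotation invariant function $V_\epsilon$ above, whose derivative is negative away from the equilibria. Then crossing the outer half of any $B_i$ lowers $V_\epsilon$ by at least some $c_0>0$, uniformly for small perturbations.

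Choose balls $B_i'$ inside the inner halves so that the intervals $V_\epsilon(B_i')$ have total length below $c_0/2$. For sufficiently small perturbations, $\dot V_\epsilon$ is bounded above by a negative constant outside $\bigcup B_i'$. Thus $V_\epsilon$ can rise only through values in those intervals, and never by as much as $c_0/2$.

Consequently, an orbit that passes from $B_i'$ to the outside of $B_i$ never returns to $B_i'$. Every orbit visits $\bigcup B_i'$ at arbitrarily late times, so it finally stays in one $B_i$ and converges. The unstable equilibria attract only a null set. ∎

## V. SUFFICIENT CONDITIONS FOR ALMOST GLOBAL SYNCHRONIZATION

Assumption 1 holds throughout this section.

### A. Critical points of the potential

Let $\nu=W\mathbf 1$, $\Gamma=\operatorname{diag}(\nu)^{-1}W$ and $\Delta=\Gamma^{-1}-I$. The matrix $\Gamma$ is positive and stochastic. Since $H\nu=\mathbf 1$,

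$$(\Delta y)_k=\sum_{l\sim k}|H_{kl}|\nu_l\,(y_k-y_l).$$

So $\Delta$ is a weighted Laplacian of the physical graph. For identical components, (6) gives $\Delta=\mathcal L/\kappa$.

Write $\langle y\rangle=\sum_k\nu_ky_k/\sum_k\nu_k$. Both $\Gamma$ and $\Delta$ are self-adjoint for this average, and

$$\mathcal D(y):=\langle\bar y\,\Delta y\rangle=\sum_{\text{lines}}\beta_{kl}|y_k-y_l|^2,\qquad\beta_{kl}=\frac{|H_{kl}|\nu_k\nu_l}{\mathbf 1^\top\nu}.$$

A point $\gamma$ is critical for $U$ exactly when $\psi:=\Gamma q=rq$ with $r$ real. Then $|r|\le1$ and

$$\Delta\psi=pq,\qquad p:=1-r.\tag{8}$$

At such a point, the Hessian in a real direction $f$ is a positive multiple of $Q(f)=\langle rf^2\rangle-\langle f\bar q\,\Gamma(fq)\rangle$. Since $\Gamma^{-1}=I+\Delta$,

$$Q(f)=\min_{y\in\mathbb C^n}\Big\{\langle rf^2\rangle-2\operatorname{Re}\langle fq\bar y\rangle+\langle|y|^2\rangle+\mathcal D(y)\Big\}.\tag{9}$$

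If $Q\ge0$, then testing with coordinate vectors gives $r_k\ge\Gamma_{kk}>0$.

### B. Radial and well-connected networks

**Lemma V.1 (Trees).** *If $\mathbb G$ is a tree, Assumption 3 holds. If in addition $\Gamma_{kk}>1/2$ for all $k$, the nondegeneracy condition of Corollary IV.4 holds.*

*Proof.* Consider a critical point with $r>0$. By (8), the flow $\beta_{kl}\operatorname{Im}(\bar\psi_k\psi_l)$ has zero divergence. On a tree it vanishes, so $q_k=\pm q_l$ on each line.

Take $y=f\psi$ in (9) and use (8). This gives

$$Q(f)\le\mathcal D(f\psi)-\langle f^2rp\rangle=\sum_{\text{lines}}\beta_{kl}\operatorname{Re}(\bar\psi_k\psi_l)(f_k-f_l)^2 .$$

If $q_k=-q_l$ on some line, the indicator of one side of that line gives $Q(f)<0$. This proves Assumption 3.

If $\Gamma_{kk}>1/2$, every critical point has $r_k\ge2\Gamma_{kk}-1>0$. After a rotation, $q$ is then real. A null vector $f$ of the Hessian satisfies $\Gamma(fq)=f\psi$, that is, $\Delta(f\psi)=f\Delta\psi$. The flow $\beta_{kl}\psi_k\psi_l(f_k-f_l)$ thus has zero divergence, so $f$ is constant. ∎

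For identical components, $\Gamma_{kk}\ge\kappa/(\kappa+\deg k)$. The additional condition therefore holds when $\kappa$ exceeds the largest degree.

For meshed networks, we use the Hessian directions $\cos\gamma$ and $\sin\gamma$, as in [14]. The improvement comes from (9), in which a vector with doubled angles can be controlled line by line.

**Lemma V.2 (Spectral gap).** *If $\lambda_2(\Delta)\ge1/2$, Assumption 3 holds.*

*Proof.* Suppose that $q=c+js$ is a nonconstant critical point with $Q\ge0$. Rotate it so that $\zeta=\langle q\rangle$ is real. By (8), $\langle pq\rangle=0$ and $\langle\psi\rangle=\zeta$. Put

$$a=\langle p\rangle,\qquad b=\langle p^2\rangle,\qquad\sigma=b-a^2,\qquad A=1-a,\qquad h=1-3a .$$

We have $0\le p<1$, and $p\not\equiv0$ because $q$ is not constant. Hence $0<b<a<1$. Define $\varepsilon$ by $3b=a(1+\varepsilon)$. Then $3\sigma=a(h+\varepsilon)$, so $h+\varepsilon\ge0$.

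*Step 1: Consequences of the gap.* For every $y$,

$$\mathcal D(y)\ge\tfrac12\big(\langle|y|^2\rangle-|\langle y\rangle|^2\big).$$

By (8), $\mathcal D(\psi)=a-b$. Also $\langle r^2\rangle=1-2a+b$. Taking $y=\psi$ gives

$$\zeta^2\ge1-4a+3b=Ah+3\sigma.\tag{10}$$

Taking $y=r$ gives $\mathcal D(r)\ge\sigma/2$. On each line,

$$
\begin{aligned}
|r_kq_k^2-r_lq_l^2|^2&=(r_k-r_l)^2+r_kr_l|q_k-q_l|^2|q_k+q_l|^2\\
&\le4|\psi_k-\psi_l|^2-3(r_k-r_l)^2,
\end{aligned}
$$

with strict inequality if $q_k\ne q_l$. Summing over the lines,

$$\mathcal D(rq^2)+\langle r^2\rangle<\Theta:=1+2a-3b-\tfrac32\sigma.\tag{11}$$

*Step 2: Consequences of $Q\ge0$.* For $t>0$, insert into (9) the two pairs

$$(f,y)=\big(2c-(1-t)\zeta/A,\ \ 1+trq^2\big),\qquad (f,y)=\big(2s,\ \ j(1-trq^2)\big).$$

For these, $\operatorname{Re}(q\bar y)$ equals $(1+tr)c$ and $(1+tr)s$, respectively. Expanding and using (11) gives

$$4\langle pc^2\rangle<1-2tA+t^2\Theta-(1-t)^2\zeta^2/A,\tag{12}$$

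$$4\langle ps^2\rangle<1-2tA+t^2\Theta.\tag{13}$$

By (10), we may replace $\zeta^2/A$ in (12) by its lower bound $h+3\sigma$. We do so below.

*Step 3: $\varepsilon\ge\max(0,h/2)$.* The covariance of $p$ and $c$ is $-a\zeta$. Their variances are $\sigma$ and $1-\langle s^2\rangle-\zeta^2$. The Cauchy–Schwarz inequality and (10) give

$$\sigma\langle s^2\rangle\le\sigma-b\zeta^2\le(a-b)(3b-a)=\tfrac13a^2\varepsilon(2-\varepsilon).\tag{14}$$

Since $a>b$, this forces $3b\ge a$, that is, $\varepsilon\ge0$. Now (12) with $t=1/2$ gives

$$4\langle pc^2\rangle<a+\tfrac14\big(5a-3b-\tfrac92\sigma\big)\le2a .$$

So $\langle ps^2\rangle\ge a/2$, and

$$\langle s^2\rangle\ge\langle s^4\rangle\ge\frac{\langle ps^2\rangle^2}{b}\ge\frac{3a}{4(1+\varepsilon)} .$$

Substituting into (14) gives

$$3(h+\varepsilon)\le4\varepsilon(1+\varepsilon)(2-\varepsilon)\le9\varepsilon .$$

Hence $\varepsilon\ge h/2$.

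*Step 4: Contradiction.* Add (12) and (13) with $t=1/(1+3a)$, and multiply by $(1+3a)^2$:

$$0<(2-4a)(1+3a)^2-4A(1+3a)+2\Theta-9a^2(h+3\sigma).$$

Here $2\Theta=2+a(2-h-3\varepsilon)$. Dividing by $a$ and using $3a=1-h$ gives

$$0<2h-h^2-3\varepsilon-(1-h)^2(h+\varepsilon).$$

If $h\le0$, no term on the right is positive. If $h>0$, Step 3 bounds the right side by $-\frac h2(3h^2-4h+2)$, which is negative. Both cases are impossible. ∎

We now state the main result of this section.

**Theorem V.3 (Explicit conditions and sharpness).** *Let Assumptions 1 and 2 hold and let $u=u^\circ$.*

*(a) If $\mathbb G$ is a tree, or if $\lambda_2(\Delta)\ge1/2$, then $\mathcal S^\circ$ is almost globally asymptotically stable for (1). For identical components, the second condition reads*

$$\lambda_2(\mathcal L)\ge\frac\kappa2=\frac{|z_\ell|}2\Big(G\cot\frac\varphi2+\omega^*C\Big).\tag{15}$$

*(b) On a ring of $n\ge5$ buses with identical components, let $\lambda=\lambda_2(\mathcal L)=2-2\cos(2\pi/n)$. There is a further exponentially stable circle whenever*

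$$\kappa>\lambda\,\frac{4-\lambda}{2-\lambda}.\tag{16}$$

*Consequently, the constant $1/2$ in (a) cannot be lowered.*

*Proof.* Part (a) follows from Lemmas V.1 and V.2 and Theorem IV.3.

For (b), we use the Fourier analysis of twisted states from [23]. Let $\theta=2\pi/n$. The eigenvalues of $\Gamma$ are $\hat\Gamma_m=\kappa/(\kappa+2-2\cos m\theta)$, for $m\in\mathbb Z_n$. The point $\gamma_k=k\theta$ is critical, with $r=\hat\Gamma_1\mathbf 1$. Up to a positive factor, its Hessian has the eigenvalues

$$\hat\Gamma_1-\tfrac12(\hat\Gamma_{m+1}+\hat\Gamma_{m-1}).$$

For $m=0$ this is zero. For $m\ne0,\pm1$ it is positive, because $\hat\Gamma_{m\pm1}\le\hat\Gamma_1$ and, as $n\ge5$, at least one inequality is strict.

For $m=\pm1$ it is positive exactly when $2\hat\Gamma_1>1+\hat\Gamma_2$. Since $2-2\cos2\theta=\lambda(4-\lambda)$, this is (16). Theorem IV.2(a) then gives exponential stability.

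Finally, $\kappa$ can be chosen freely through $|z_\ell|$, and $(4-\lambda)/(2-\lambda)\to2$ as $n\to\infty$. ∎

### C. Results contextualization

The design (5) uses only the local shunt and the R/X ratio of the lines. Assumption 2 uses only the local filter and a common bound on time constants, and it does not involve $C_{dc}$. Both remain valid when lines of that ratio are added or removed, provided the graph stays connected.

For identical components, the Laplacian of the coupling $W$ has eigenvalues proportional to $\lambda_k/(\kappa+\lambda_k)$, where $\lambda_k=\lambda_k(\mathcal L)$. The condition number criterion of [15], [16] therefore gives Assumption 3 when

$$\kappa(1-2\lambda_2/\lambda_n)<\lambda_2 .$$

Condition (15) is less restrictive whenever $\lambda_n\ge4\lambda_2$. It doubles the admissible range of $\kappa$ in the limit $\lambda_n/\lambda_2\to\infty$.

We do not use the explicit local conditions of [1]. In the version cited, they are derived through a bound $\|\mathcal G\|_\infty<1$, which conflicts with the zero mode. In the notation of [1], the vector $d=-\mathcal Q_1^{-1/2}A_{11}^\top P_1p_1\ne0$ satisfies $Bd=-Fp_2$. The Lyapunov equation for $P_1$ then gives

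$$\|\mathcal G(0)d\|=\|\mathcal Cp_2\|\ge\|\mathcal Q_1^{-1/2}P_1A_{11}p_1\|=\|d\| .$$

Our results do not settle global stability for arbitrary lossy networks. The filters must be tuned to the loads, and Corollary IV.4 gives no explicit tolerance. Almost global stability is proved for $u^\circ$ and, under that corollary, for nearby inputs. Assumption 2 is only shown to be sufficient. The design suits mainly inductive lines, since (5) prescribes large filters for nearly resistive ones.

## VI. NUMERICAL EXAMPLE

All values below follow from the formulas above. Consider identical components, in per unit, with

$$z_C=1+0.05j,\qquad z_\ell=0.004+0.0198j .$$

The lines have $X/R=4.95$ and $\tan(\varphi/2)=0.1$. Formula (5) gives a filter of ordinary size,

$$z_R=0.01+0.1j .$$

Direct multiplication confirms that $N=0.5j\,(\mathcal L+0.20301\,I)$ on every graph. Thus all transfer conductances vanish, and $\kappa=0.20301$.

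Take $\eta=\omega^*/v_{dc}^*$. Since $\tau=10/\omega^*$, Assumption 2 reads $K_{p,k}v_{dc}^*>25\,u_k^\circ$. This corresponds to a droop below 4% between DC source current and frequency. With such damping and $u=u^\circ$, every tree synchronizes almost globally.

Rings are classified completely. For $3\le n\le19$, we have $\lambda_2>0.108>\kappa/2$, so (15) holds. For $n\ge20$, the right side of (16) is below $0.201<\kappa$. A ring with these components therefore synchronizes almost globally to equal angles if and only if it has at most 19 converters.

## VII. CONCLUSIONS

When the lines share one R/X ratio, locally tuned output filters make the steady state map of a lossy multi-converter system a gradient. With sufficient DC damping, this yields an energy function for the full-order model and determines the exponentially stable steady states of radial networks. For the equal-angle input, it yields almost global synchronization on trees and under a sharp spectral gap condition. Explicit tolerances for load changes, and almost global results for inputs far from $u^\circ$, remain open.

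## REFERENCES

[1] T. Jouini and Z. Sun, "Steady state characterization and frequency synchronization of a multi-converter power system on high-order manifold," arXiv:2007.14064.

[2] C. Arghir, T. Jouini, and F. Dörfler, "Grid-forming control for power converters based on matching of synchronous machines," *Automatica*, 2018.

[3] N. Barabanov, J. Schiffer, R. Ortega, and D. Efimov, "Conditions for almost global attractivity of a synchronous generator connected to an infinite bus," *IEEE Trans. Autom. Control*, 2017.

[4] V. Natarajan and G. Weiss, "Almost global asymptotic stability of a grid-connected synchronous generator," *Math. Control Signals Syst.*, 2018.

[5] M. Khodabakhshloo, E. L. Ratnam, and I. R. Petersen, "Equilibrium points and stability of synchronous machine systems," arXiv:2605.04788.

[6] N. Narasimhamurthi, "On the existence of energy function for power systems with transmission losses," *IEEE Trans. Circuits Syst.*, 1984.

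[7] H.-D. Chiang, "Study of the existence of energy functions for power systems with losses," *IEEE Trans. Circuits Syst.*, 1989.

[8] K. R. Padiyar and K. K. Ghosh, "A new structure preserving energy function incorporating transmission line resistances," *Electric Machines and Power Systems*, 1988.

[9] C. De Persis and N. Monshizadeh, "Bregman storage functions for microgrid control," arXiv:1510.05811.

[10] M. Colombino, D. Groß, J.-S. Brouillon, and F. Dörfler, "Global phase and magnitude synchronization of coupled oscillators with application to the control of grid-forming power inverters," arXiv:1710.00694.

[11] I. Subotić, D. Groß, M. Colombino, and F. Dörfler, "A Lyapunov framework for nested dynamical systems on multiple time scales with application to converter-based power systems," arXiv:1911.08945.

[12] C. Arghir and F. Dörfler, "Energy-based stabilization of network flows in multi-machine power systems," *Proc. MTNS*, 2018.

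[13] P. Monshizadeh, N. Monshizadeh, C. De Persis, and A. van der Schaft, "Output impedance diffusion into lossy power lines," arXiv:1702.01488.

[14] S. Ling, R. Xu, and A. S. Bandeira, "On the landscape of synchronization networks: A perspective from nonconvex optimization," *SIAM J. Optim.*, 2019.

[15] F. Rakoto Endor and I. Waldspurger, "Benign landscape for Burer–Monteiro factorizations of MaxCut-type semidefinite programs," arXiv preprint, 2024.

[16] A. D. McRae, "Benign landscapes for synchronization on spheres via normalized Laplacian matrices," arXiv:2503.18801.

[17] Y. Kuramoto and D. Battogtokh, "Coexistence of coherence and incoherence in nonlocally coupled phase oscillators," *Nonlinear Phenom. Complex Syst.*, 2002.

[18] R. A. Jabr, "Radial distribution load flow using conic programming," *IEEE Trans. Power Syst.*, 2006.

[19] K. Dvijotham, E. Mallada, and J. W. Simpson-Porco, "High-voltage solution in radial power networks: Existence, properties, and equivalent algorithms," *IEEE Control Syst. Lett.*, 2017.

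[20] S. Łojasiewicz, "Une propriété topologique des sous-ensembles analytiques réels," in *Les Équations aux Dérivées Partielles*, CNRS, 1963.

[21] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[22] A. Haraux and M. A. Jendoubi, "Convergence of solutions of second-order gradient-like systems with analytic nonlinearities," *J. Differential Equations*, 1998.

[23] D. A. Wiley, S. H. Strogatz, and M. Girvan, "The size of the sync basin," *Chaos*, 2006.
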